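\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,enumerate,algorithm,algpseudocode}

\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title[Optimal designs at the rate $k^{-3}$]{Computing D-optimal Designs at the Rate $k^{-3}$ by Log-determinant Gradient Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Piazzon computes D-optimal designs on a finite set by integrating a log-determinant gradient flow with the backward Euler scheme and Newton's method. His convergence theorem requires a time step below an unknown threshold. We give a computable rule for the time step. With this rule the scheme converges linearly on every design problem, and quadratically under strict complementarity, whether or not the optimal design is unique. If each step is followed by one pass of coordinate updates, the error after a short warm start and $k$ steps is $O(N\log^2M/k^3)$. Here $N$ is the number of parameters, $M$ is the number of points, and the constant is absolute. The factor $N/k^3$ in the underlying estimate is sharp.
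\end{abstract}

\keywords{optimal design, gradient flow, backward Euler scheme, iteration complexity, John ellipsoid}

\maketitle

\section{Introduction}

\subsection{Optimal designs and their computation}
Let $\phi_1,\dots,\phi_N$ be linearly independent real functions on a finite set $X=\{x_1,\dots,x_M\}$, and put $a_i:=(\phi_1(x_i),\dots,\phi_N(x_i))^t$. Suppose that a linear combination of these functions is fitted by least squares, with a fraction $w_i$ of the observations taken at $x_i$. The covariance of the estimator is then proportional to the inverse of the \emph{information matrix} $G(w)$, and the variance of the prediction at $x_i$ is proportional to the \emph{Bergman function} $B_i(w)$, where
\[
G(w):=\sum_{i=1}^M w_ia_ia_i^t,\qquad B_i(w):=a_i^tG(w)^{-1}a_i .
\]
A probability vector that maximizes $\det G$ is a \emph{D-optimal design}. By the Kiefer--Wolfowitz theorem \cite{KW}, this happens exactly when $\max_iB_i(w)=N$. We call a probability vector \emph{$\varepsilon$-optimal} if
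\[
\max_iB_i(w)\le e^{\varepsilon}N .
\]
This is also the usual notion of an approximate John ellipsoid \cite{CCLY}. For such a $w$ and any probability vector $u$, the arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:eff}
\det\big(G(w)^{-1}G(u)\big)^{1/N}\le\frac1N\sum_iu_iB_i(w)\le e^\varepsilon .
\end{equation}

Several known bounds depend only on $N$, $M$ and $\varepsilon$. The vertex direction method needs $O(N/\varepsilon)$ steps after an initial phase \cite{Fe,Kh}. The multiplicative algorithm \cite{STT} needs $O(\varepsilon^{-1}\log(M/N))$ steps \cite{CCLY}; see \cite{CL} for a recent treatment. Interior point methods need $O(\sqrt M\log(M/\varepsilon))$ Newton steps \cite{NN}. Other results have constants that depend on the problem. Away-step methods converge linearly \cite{AST}, and Li, Yu, Jiang, Gao and Han \cite{Li} add a quadratically convergent final phase when the optimal design is nondegenerate. The latter paper also surveys the known bounds.

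Our starting point is the method of Piazzon \cite{Pi}. He considers
\[
E(w):=-\frac1N\log\det G(w)+\sum_iw_i,\qquad F(z):=E(z^2),
\]
where, as everywhere below, products and powers of vectors are taken componentwise. He integrates $\dot z=-\nabla F(z)$ by the backward Euler scheme, solving each step by Newton's method. His main result \cite[Theorem 4]{Pi} gives convergence to an optimal design when the fixed time step is below a threshold $\tau^*$, which cannot be computed. The rate \cite[Proposition 8]{Pi} is asymptotic and depends on a \L ojasiewicz exponent. It is linear if $\Hess F$ is nonsingular at the limit. Later work on the square map \cite{OLPW,Ou} gives the exponent both with and without strict complementarity. When strict complementarity fails, a fixed time step does not give a linear rate (Example \ref{ex:deg}). Piazzon also proposes heuristic adaptive steps and observes superlinear convergence, without proof.

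\subsection{Our contribution}
We replace $\tau^*$ by a rule that uses only the gradient and the Hessian at the current point. The result is Algorithm \ref{alg}, which has two versions. The \emph{plain} version is Piazzon's scheme with this rule and a different stopping test for Newton's method. The \emph{swept} version also makes one pass of coordinate updates after each step, at a cost comparable to one gradient evaluation.

Theorem \ref{thm:newton} shows that the rule makes Newton's method converge quadratically from its first iteration. Our main result, Theorem \ref{thm:main}, bounds the error at every step, with no assumption on the design problem. The rate is $k^{-2}$ for the plain version and $k^{-3}$ for the swept one. Theorem \ref{thm:rate} shows that both versions converge linearly on every problem, and quadratically under strict complementarity. Uniqueness of the optimal design is never needed.

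In Theorem \ref{thm:cost} we deduce that an $\varepsilon$-optimal design is found in
\[
O\Big(\big(N\log^2M/\varepsilon\big)^{1/3}\Big)
\]
steps, each of which solves $O(\log\log(M/\varepsilon))$ linear systems. Up to logarithms, this is below all the problem-independent counts above when $NM^{-3/2}\ll\varepsilon\ll N^{-1/2}$. For instance, a constant factor approximation of the optimal determinant ($\varepsilon=1/N$) takes $O((N\log M)^{2/3})$ steps, against $O(N\log(M/N))$ for the multiplicative algorithm. These are iteration counts in exact arithmetic. A Newton step costs more than a multiplicative step, and we have not optimized the constants. Section \ref{sec:ex} shows that the factor $N/k^3$ is sharp for Algorithm \ref{alg}.

We use several known ideas. The relative entropy as a Lyapunov function comes from the theory of $\varphi$-divergence proximal methods \cite{IST,Te}. Taking the largest proximal step that Newton's method can handle is the large-step principle of \cite{MS,AAS}. Self-concordance for nonconvex functions is studied in \cite{GLLZ}. A rate $k^{-3}$ is known for regularized Newton methods on convex functions with Lipschitz third derivative \cite{DMN}. That result does not apply to the nonconvex function $F$, and its constant involves a Lipschitz constant and a diameter, which do not appear in ours.

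\section{The design energy}

\subsection{Derivatives and optimal designs}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, and $\mathbb I$ for the identity matrix. All weights $w$ satisfy $w\ge0$ and $G(w)\succ0$. The function $E$ is convex, and its set $S$ of minimizers is the set of D-optimal designs \cite[Theorem 1]{Pi}. Put
\[
\Delta(w):=E(w)-\min E,\qquad \gamma(w):=\max\big\{0,\ \max_iB_i(w)/N-1\big\}.
\]
Since $\sum_iw_iB_i(w)=N$, we have
\begin{equation}\label{eq:grad}
\partial_iE(w)=1-B_i(w)/N,\qquad \langle\nabla E(w),w\rangle=\|w\|_1-1 .
\end{equation}
For $t=\|w\|_1$ we have $E(w)=E(w/t)+t-1-\log t$ and $\log t\le t/2$. Hence
\begin{equation}\label{eq:mass}
\Delta(w/\|w\|_1)\le\Delta(w),\qquad \|w\|_1\le2+2\Delta(w).
\end{equation}

For $d\in\R^M$ let $A:=G(w)^{-1/2}G(d)G(w)^{-1/2}$. Then
\[
|d|_w^2:=d^t\Hess E(w)d=\tfrac1N\tr A^2,\qquad D^3E(w)[d,d,d]=-\tfrac2N\tr A^3 .
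\]
In particular $|w|_w=1$ and $|e_i|_w=B_i(w)/\sqrt N$, and therefore
\begin{equation}\label{eq:E}
|D^3E(w)[d,d,d]|\le2\sqrt N\,|d|_w^3,\qquad |d|_w\le\sqrt N\,(1+\gamma(w))\|d\|_1 .
\end{equation}

Let $h(t):=e^t-1-t$. For a matrix $P\succ0$, let $e^{\ell_1},\dots,e^{\ell_N}$ be the eigenvalues of $PG(w)$, and put
\[
\psi_P(w):=\tr(PG(w))-N-\log\det(PG(w))=\sum_jh(\ell_j).
\]
Fix $u^*\in S$, and let $G_*:=G(u^*)$ and $p^*:=\nabla E(u^*)$. By optimality $p^*\ge0$. From \eqref{eq:grad} we obtain
\begin{equation}\label{eq:gap}
\Delta(w)=\tfrac1N\psi_{G_*^{-1}}(w)+\langle p^*,w\rangle .
\end{equation}
Both terms are nonnegative. Thus $S=\{u\ge0:\ G(u)=G_*,\ \langle p^*,u\rangle=0\}$, and $G_*$ and $p^*$ do not depend on $u^*$.

Let $J$ be the union of the supports of the optimal designs. By convexity, some optimal design has support $J$. We say that \emph{strict complementarity} holds if
\begin{equation}\label{eq:SC}
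p_i^*>0\quad\text{for all }i\notin J .
\end{equation}
This is weaker than \cite[Set of Assumptions 2]{Pi}, and it allows $S$ to have positive dimension. We assume it only where stated.

\subsection{Error bounds}
For $u\ge0$ and $w>0$ put
\[
H(u,w):=\sum_i\Big(u_i\log\frac{u_i}{w_i}-u_i+w_i\Big),\qquad \chi(u,w)^2:=\sum_i\frac{(u_i-w_i)^2}{w_i}.
\]
The inequality $\log t\le t-1$ gives, term by term,
\begin{equation}\label{eq:div}
\|\sqrt u-\sqrt w\|^2\le H(u,w)\le\chi(u,w)^2 .
\end{equation}
Part ii) of the next result is an explicit form of the dichotomy in \cite{OLPW,Ou}.

\begin{proposition}[Error bounds]\label{prop:eb}
Let $\Delta_0,\mu>0$, and let $w>0$ satisfy $\Delta(w)\le\Delta_0$.
\begin{enumerate}[i)]
\item We have $\gamma(w)\le K_0\sqrt{\Delta(w)}$, where $K_0$ depends only on $N$ and $\Delta_0$.
\item Suppose that $w_i\ge\mu$ for all $i\in J$, and let $u$ be the point of $S$ nearest to $w$. Then $\chi(u,w)^2\le K\sqrt{\Delta(w)}$. Under \eqref{eq:SC}, $\chi(u,w)^2\le K\Delta(w)$. Here $K$ depends only on the design problem, $\Delta_0$ and $\mu$.
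\end{enumerate}
\end{proposition}

\begin{proof}
Let $e^{\ell_j}$ be the eigenvalues of $G_*^{-1}G(w)$. By \eqref{eq:gap}, $h(\ell_j)\le N\Delta(w)$. On the compact interval $\{h\le N\Delta_0\}$, the function $h(t)$ is at least a positive multiple of $t^2$. Hence $|e^{\pm\ell_j}-1|\le K_0\sqrt{\Delta(w)}$. Since $a_i^tG_*^{-1}a_i\le N$, this proves i).

By Hoffman's theorem \cite{Ho}, the distance to the solution set of a consistent system of linear equations and inequalities is at most a constant times the residual. Therefore
\[
\|w-u\|_1\le K_1\big(\|G(w)-G_*\|+\langle p^*,w\rangle\big)\le K_2\sqrt{\Delta(w)} .
\]
As $u$ vanishes outside $J$, we have $\chi(u,w)^2\le\|w-u\|^2/\mu+\sum_{i\notin J}w_i$. The last sum is at most $\|w-u\|_1$. Under \eqref{eq:SC} it is also at most a constant times $\langle p^*,w\rangle\le\Delta(w)$.
\end{proof}

\subsection{A monotone sweep}
The \emph{sweep} $\Pi(w)$ is obtained from $w$ by the successive updates
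\[
w_i\leftarrow w_i+\frac1N-\frac1{B_i(w)}\quad\text{if }B_i(w)>N,\qquad i=1,\dots,M,
\]
where $B_i$ is always evaluated at the current weights. Each update is an unnormalized form of Fedorov's step \cite{Fe}, and also a Bregman projection for the log-determinant divergence, as in \cite{KSD}. With rank-one updates of $G^{-1}$, a sweep costs $O(MN^2)$ operations.

\begin{proposition}[Properties of the sweep]\label{prop:sweep}
We have $\Pi(w)\ge w$, $E(\Pi(w))\le E(w)$ and $\gamma(\Pi(w))=0$. Moreover, let $P\succ0$ satisfy $a_i^tPa_i\le N$ for all $i$, and suppose that the eigenvalues $e^{\ell_j}$ of $PG(w)$ satisfy $\sum_j\ell_j^2\le4N\lambda^2\le1$ for some $\lambda\ge0$. Then
\[
\|\Pi(w)\|_1-\|w\|_1\le5\lambda .
\]
\end{proposition}

\begin{proof}
The Sherman--Morrison formula gives $1/B_i(w+te_i)=1/B_i(w)+t$. So the update raises $w_i$ exactly until $B_i=N$. Later updates increase $G$ and cannot increase $B_i$, whence $\gamma(\Pi(w))=0$. While $w_i$ is being raised we have $B_i\ge N$. Thus $\partial_iE\le0$ and $\partial_i\psi_P=a_i^tPa_i-B_i\le0$, and neither $E$ nor $\psi_P$ increases.

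Let $\bar\ell:=\frac1N\log\det(PG(w))$, and let $\bar\ell'$ be the same quantity at $\Pi(w)$. By the Cauchy--Schwarz inequality, $|\bar\ell|\le2\lambda$. Jensen's inequality and the bound $h(t)\le t^2$ for $|t|\le1$ give
\[
h(\bar\ell')\le\tfrac1N\psi_P(\Pi(w))\le\tfrac1N\psi_P(w)\le4\lambda^2 .
\]
As $h(t)\ge t^2/2$ for $t\ge0$, we get $\bar\ell'\le3\lambda$. Finally, $E(\Pi(w))\le E(w)$ means that $\|\Pi(w)\|_1-\|w\|_1\le\bar\ell'-\bar\ell$.
\end{proof}

\section{Integrating the gradient flow with computable time steps}

\subsection{Derivation of the algorithm}
A backward Euler step of length $\tau$ from $z>0$ is a critical point of
\[
g(y)=g(y;z,\tau):=F(y)+\frac{\|y-z\|^2}{2\tau}.
\]
Put $\sigma_i(y):=1+2\tau\,\partial_iE(y^2)$. The chain rule gives
\begin{align}
\tau\nabla g(y)&=y\,\sigma(y)-z,\label{eq:g1}\\
\|s\|_y^2:=s^t\Hess g(y)s&=|2ys|_{y^2}^2+\frac1\tau\sum_i\sigma_i(y)s_i^2 .\label{eq:g2}
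\end{align}
If $8\tau\gamma(z^2)\le1$, then $\sigma_i(z)\ge3/4$ for all $i$, and $\Hess g(z)\succeq\mathbb I/(2\tau)$. For such $\tau$ define
\begin{align*}
\lambda(z,\tau)&:=\Big(\nabla F(z)^t\big[\Hess F(z)+\tau^{-1}\mathbb I\big]^{-1}\nabla F(z)\Big)^{1/2},\\
\Theta(z,\tau)&:=\max\big\{8\tau\gamma(z^2),\ 30\sqrt N\,(1+\tau)\,\lambda(z,\tau)\big\}.
\end{align*}
Since $|\partial_iE|\le1+\gamma$, we have
\begin{equation}\label{eq:small}
\lambda(z,\tau)^2\le2\tau\|\nabla F(z)\|^2\le8\tau\|z\|^2(1+\gamma(z^2))^2 .
\end{equation}
Suppose that $\nabla F(z)\ne0$. Then $\Theta(z,\cdot)$ is continuous and increasing, and it tends to $0$ as $\tau\to0$. It is at least $1$ at $\tau=1/(8\gamma(z^2))$ if $\gamma(z^2)>0$, and it is unbounded otherwise. So the time step required in Algorithm \ref{alg} exists.

\begin{algorithm}[ht]
\caption{Backward Euler scheme with computable time steps}\label{alg}
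\begin{algorithmic}
\State Input: $\hat w>0$, and $\mathcal T=\mathrm{id}$ (plain version) or $\mathcal T=\Pi$ (swept version)
\State $w^0:=\mathcal T(\hat w)$
\For{$k=0,1,2,\dots$}
\State $z^k:=\sqrt{w^k}$; stop if $\nabla F(z^k)=0$
\State Choose $\tau_k$ with $\frac12\le\Theta(z^k,\tau_k)\le1$
\State $\lambda_k:=\lambda(z^k,\tau_k)$, \ $g:=g(\cdot\,;z^k,\tau_k)$, \ $y:=z^k$
\Repeat
\State $y:=y-[\Hess g(y)]^{-1}\nabla g(y)$
\Until{$\tau_k|\partial_ig(y)|\le\lambda_k^2z_i^k$ for all $i$}
\State $v^k:=y^2$, \ $w^{k+1}:=\mathcal T(v^k)$
\EndFor
\end{algorithmic}
\end{algorithm}

We shall see that all iterates are positive. If the algorithm stops, then $\nabla E(w^k)=0$ and $w^k$ is optimal. We therefore assume that it does not stop.

\begin{remark}
The plain version needs a positive input, because a coordinate of $z$ that vanishes stays zero. The same assumption is implicitly needed in \cite[Theorem 4]{Pi}.
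\end{remark}

\subsection{Convergence analysis}
We begin with the inner loop, for which we use the following facts on self-concordance \cite[Ch.~2]{NN}, \cite[Ch.~5]{Ne}. Let $g$ be of class $C^3$ with positive definite Hessian on an open set $U$, and suppose that $|D^3g(y)[s,s,s]|\le2\kappa\|s\|_y^3$ for all $y\in U$ and all $s$. Let $s$ be the Newton step at $y$, and suppose that $\rho:=\kappa\|s\|_y<1$. Then
\begin{equation}\label{eq:sc1}
\|s\|_{y+ts}\le\frac{\|s\|_y}{1-\rho}\qquad\text{if }0\le t\le1\text{ and }[y,y+ts]\subset U .
\end{equation}
If $[y,y+s]\subset U$ and $s'$ is the Newton step at $y+s$, then
\begin{equation}\label{eq:sc2}
\kappa\|s'\|_{y+s}\le\frac{\rho^2}{(1-\rho)^2},\qquad
g(y+s)\le g(y)-\Big(1-\frac1{2(1-\rho)^2}\Big)\|s\|_y^2 .
\end{equation}
The proofs only integrate along the segment, so $U$ need not be convex.

\begin{theorem}[Consistency]\label{thm:newton}
Let $z>0$, $\nabla F(z)\ne0$ and $\Theta(z,\tau)\le1$, and put $\lambda:=\lambda(z,\tau)$. The inner loop of Algorithm \ref{alg} is well defined and ends after at most $3+\log_2\log_2(1/\lambda)$ iterations. Its output $y$ is positive and satisfies
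\[
F(y)\le F(z)-\frac{\lambda^2}3,\qquad \|y-z\|\le2\sqrt\tau\,\lambda,\qquad \sum_j\ell_j^2\le4N\lambda^2\le1,
\]
where the $e^{\ell_j}$ are the eigenvalues of $G(z^2)^{-1}G(y^2)$.
\end{theorem}

\begin{proof}
Put $\kappa:=3\sqrt N(1+\tau)$, so that $\kappa\lambda\le1/10$, and let
\[
U:=\{y:\ G(y^2)\succ0,\ \sigma_i(y)>1/2\text{ for all }i\}.
\]

\emph{Step 1: estimates on $U$.} Let $y\in U$ and $s\in\R^M$. Put $w:=y^2$, $d:=2ys$, $\alpha:=|d|_w$ and $\beta:=\|s\|/\sqrt{2\tau}$. By \eqref{eq:g2}, $\alpha^2+\beta^2\le\|s\|_y^2$, and so $\alpha\beta^2\le\|s\|_y^3/2$. Also $\tau(1+\gamma(w))\le\tau+1/4$. We have
\[
D^3g(y)[s,s,s]=D^3E(w)[d,d,d]+6\,d^t\Hess E(w)\,s^2 .
\]
Hence \eqref{eq:E} and the Cauchy--Schwarz inequality give
\[
|D^3g(y)[s,s,s]|\le\sqrt N\big(2\alpha^3+12(\tau+\tfrac14)\alpha\beta^2\big)\le2\kappa\|s\|_y^3 .
\]
In the same way, with $\|\cdot\|_F$ the Frobenius norm,
\begin{align}
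|D\sigma_i(y)[s]|=2\tau\,|e_i^t\Hess E(w)d|&\le\kappa\|s\|_y,\label{eq:dsigma}\\
\|G(w)^{-1/2}G(d)G(w)^{-1/2}\|_F&\le\sqrt N\,\|s\|_y .\label{eq:dG}
\end{align}

\emph{Step 2: the Newton iterates stay in $U$.} Let $y_0=z,y_1,\dots$ be the iterates. Put $s_r:=y_{r+1}-y_r$ and $\rho_r:=\kappa\|s_r\|_{y_r}$, so that $\rho_0=\kappa\lambda$. Assume that the polygon $y_0,\dots,y_r$ lies in $U$ and that $\rho_j\le8^{-j}\rho_0$ for $j\le r$. Continue the polygon towards $y_{r+1}$ for as long as it remains in $U$. By \eqref{eq:sc1}, its length in the metric $\|\cdot\|_y$ is at most $\frac{10}9\cdot\frac87\lambda<1.3\lambda$. By \eqref{eq:dsigma}, all its points $y$ satisfy
\[
\sigma_i(y)\ge\tfrac34-0.13>\tfrac35 .
\]

For any path $G_t$ of positive definite matrices, $\int_0^1\|G_t^{-1/2}\dot G_tG_t^{-1/2}\|_F\,dt$ is at least the Euclidean norm of the vector of logarithms of the eigenvalues of $G_0^{-1}G_1$ \cite[Ch.~6]{Bh}. So \eqref{eq:dG} gives $\sum_j\ell_j^2\le4N\lambda^2\le1$ along the polygon. In particular $G(y^2)\succeq e^{-1}G(z^2)$.

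These bounds pass to the limit at a first exit point from $U$, so there is no such point. Hence $[y_r,y_{r+1}]\subset U$, and \eqref{eq:sc2} gives $\rho_{r+1}\le\frac54\rho_r^2\le\rho_r/8$. This completes the induction, and it also shows that $\frac54\rho_r\le8^{-2^r}$.

By \eqref{eq:sc2}, each iteration lowers $g$ by at least $\|s_r\|_{y_r}^2/3$. Thus $F(y_r)\le g(y_r)\le F(z)-\lambda^2/3$ for $r\ge1$. Moreover $\sum_r\|s_r\|\le\sqrt{2\tau}\cdot\frac87\lambda\le2\sqrt\tau\lambda$.

\emph{Step 3: componentwise estimates.} By \eqref{eq:g1}, the Newton equation reads
\[
y_{r+1}\,\sigma(y_r)=z-y_r\,D\sigma(y_r)[s_r].
\]
If $0<y_r\le2z$, then by \eqref{eq:dsigma} the right side lies between $0.8z$ and $1.2z$. Since $\sigma_i>3/5$, we get $0<y_{r+1}\le2z$. Hence this holds for every $r$. Furthermore
\[
\tau\nabla g(y_{r+1})=y_{r+1}\big(\sigma(y_{r+1})-\sigma(y_r)\big)-y_r\,D\sigma(y_r)[s_r].
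\]
By \eqref{eq:sc1} and \eqref{eq:dsigma},
\[
\tau|\partial_ig(y_{r+1})|\le2z_i\big(\tfrac{10}9\rho_r+\rho_r\big)\le5\rho_rz_i\le2^{-2^r}z_i .
\]
So $y_{r+1}$ passes the stopping test once $r\ge1+\log_2\log_2(1/\lambda)$.
\end{proof}

Write $\Delta_k:=\Delta(w^k)$. By Theorem \ref{thm:newton} and Proposition \ref{prop:sweep},
\begin{equation}\label{eq:dec}
\Delta_{k+1}\le\Delta(v^k)\le\Delta_k-\frac{\lambda_k^2}3,\qquad\text{and hence}\qquad\sum_{j=k}^{k+n-1}\lambda_j\le\sqrt{3n\Delta_k}\,.
\end{equation}
For a probability vector $u$ define
\[
\mathcal H_k(u):=H(u,w^k)+27(1+\Delta_0)\Delta_k\ge0 .
\]
Let $T_{k,n}:=\sum_{j=k}^{k+n-1}\tau_j$. Put $\omega:=0$ for the plain version and $\omega:=1$ for the swept one.

\begin{proposition}[Stability estimate]\label{prop:stab}
For every probability vector $u$,
\begin{align}
H(u,v^k)+\tau_k^2\|\nabla F(\sqrt{v^k})\|^2+4\tau_k\langle\nabla E(v^k),v^k-u\rangle&\le\mathcal H_k(u),\label{eq:A}\\
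\mathcal H_{k+1}(u)+4\tau_k\langle\nabla E(v^k),v^k-u\rangle&\le\mathcal H_k(u)+5\omega\lambda_k .\label{eq:B}
\end{align}
If $u\in S$, the scalar product is at least $\Delta_{k+1}$, and for all $n\ge1$
\begin{equation}\label{eq:W}
\mathcal H_{k+n}(u)+4T_{k,n}\Delta_{k+n}\le\mathcal H_k(u)+9\omega\sqrt{n\Delta_k}\,.
\end{equation}
\end{proposition}

\begin{proof}
Drop the index $k$ from $\tau_k,\lambda_k,v^k,w^k,z^k$. Put $y:=\sqrt v$, $p:=\nabla E(v)$, $\sigma:=\sigma(y)$ and $\tilde z:=y\sigma$. By \eqref{eq:g1} and the stopping test, $\tilde z_i=z_i(1+\theta_i)$ with $|\theta_i|\le\lambda^2\le1/900$. Using \eqref{eq:mass} and \eqref{eq:dec}, we get
\begin{align*}
H(u,\tilde z^2)-H(u,w)&=-2\sum_iu_i\log(1+\theta_i)+\sum_iw_i(2\theta_i+\theta_i^2)\\
&\le3\lambda^2(1+\|w\|_1)\le27(1+\Delta_0)(\Delta_k-\Delta_{k+1}).
\end{align*}
Next, $\log\sigma_i\le2\tau p_i$ and $1-\sigma_i^2=-4\tau p_i-4\tau^2p_i^2$. Therefore
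\begin{align*}
H(u,v)-H(u,\tilde z^2)&=2\sum_iu_i\log\sigma_i+\sum_iv_i(1-\sigma_i^2)\\
&\le-4\tau\langle p,v-u\rangle-\tau^2\|\nabla F(y)\|^2 .
\end{align*}
Adding the two estimates proves \eqref{eq:A}, and also \eqref{eq:B} for the plain version.

In the swept version $\gamma(w)=0$. By Theorem \ref{thm:newton}, we may apply Proposition \ref{prop:sweep} to $v$ with $P=G(w)^{-1}$. Since $\Pi(v)\ge v$, we obtain
\[
H(u,\Pi(v))-H(u,v)\le\|\Pi(v)\|_1-\|v\|_1\le5\lambda,
\]
which proves \eqref{eq:B}. For $u\in S$, convexity gives $\langle p,v-u\rangle\ge\Delta(v)\ge\Delta_{k+1}$. Summing \eqref{eq:B} and using \eqref{eq:dec} yields \eqref{eq:W}.
\end{proof}

So far we have used only $\Theta\le1$. The condition $\Theta\ge1/2$ forces the steps to be long.

\begin{proposition}[Length of the time steps]\label{prop:steps}
In both versions $\tau_k\ge c_0/\sqrt{\Delta_k}$, where $c_0>0$ depends only on $N$ and $\Delta_0$. In the swept version,
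\begin{equation}\label{eq:T}
n+T_{k,n}\ge\frac{n^{3/2}}{104\sqrt{N\Delta_k}}\,.
\end{equation}
\end{proposition}

\begin{proof}
Either $\tau_k\gamma(w^k)\ge1/16$, or
\begin{equation}\label{eq:large}
(1+\tau_k)\lambda_k\ge\frac1{60\sqrt N}.
\end{equation}
In the first case the first claim follows from Proposition \ref{prop:eb} i). Suppose that \eqref{eq:large} holds. If $\tau_k\ge1$, the claim follows from $\lambda_k^2\le3\Delta_k$. If $\tau_k<1$, then $\lambda_k\ge1/(120\sqrt N)$. In this case $\Delta_k$ is bounded below by \eqref{eq:dec}, and $\tau_k$ is bounded below by \eqref{eq:small}, \eqref{eq:mass} and Proposition \ref{prop:eb} i). Both bounds depend only on $N$ and $\Delta_0$.

In the swept version $\gamma(w^j)=0$, so \eqref{eq:large} holds at every step. Summing over $k\le j<k+n$ and using the Cauchy--Schwarz inequality, we get
\[
n+T_{k,n}\ge\frac1{60\sqrt N}\sum_j\frac1{\lambda_j}\ge\frac{n^2}{60\sqrt N\sum_j\lambda_j}.
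\]
Now apply \eqref{eq:dec} and $60\sqrt3<104$.
\end{proof}

We can now prove the main result. From here on $C$ denotes absolute constants, which may change from line to line. The initial design enters through
\[
R:=1+\max\Big\{0,\ \max_i\log\frac1{w_i^0}\Big\}+N\Delta_0^2 .
\]

\begin{theorem}[Global convergence rate]\label{thm:main}
The following statements hold for every design problem and every input $\hat w>0$.
\begin{enumerate}[i)]
\item The plain version satisfies $\Delta_k\le K'R^2/k^2$ for all $k\ge1$, where $K'$ depends only on $N$ and $\Delta_0$.
\item The swept version satisfies
\[
\Delta_k\le C\,\frac{NR^2}{k^3}\qquad\text{for all }k\ge1 .
\]
\item In the swept version, let $\bar w^k$ be the probability vector proportional to $\sum_{j<k}\tau_jv^j$. If $k\ge C\sqrt{NR}$, then $\bar w^k$ is $\varepsilon$-optimal with $\varepsilon=CNR^2/k^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
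Both $\Delta_0$ and $\Delta_0^2$ are at most $R$. With \eqref{eq:mass}, this gives $\mathcal H_0(u)\le CR$ for every probability vector $u$. Fix $u\in S$ and write $\mathcal H_k:=\mathcal H_k(u)$.

i) By \eqref{eq:W}, $\mathcal H_k\le\mathcal H_0$. By Proposition \ref{prop:steps}, $T_{k,k}\ge c_0k/\sqrt{\Delta_k}$. For $\zeta_k:=k^2\Delta_k$, inequality \eqref{eq:W} with $n=k$ therefore gives $\zeta_{2k}\le(\mathcal H_0/c_0)\sqrt{\zeta_k}$. Hence $\zeta_k\le\max\{\Delta_0,\mathcal H_0^2/c_0^2\}$ when $k$ is a power of $2$. The general case follows because $\Delta_k$ is nonincreasing.

ii) Put
\[
\xi_k:=\sqrt{k^3\Delta_k/N},\qquad k_0:=\big\lceil208^2\sqrt{NR}\,\big\rceil .
\]
We must show that $\xi_k\le CR$. Since $N\Delta_0\le\sqrt{NR}$, this holds for $k\le k_0$. For the same reason $k_0\Delta_0\le CR$, so \eqref{eq:W} gives $\mathcal H_{k_0}\le CR$.

Let $k\ge k_0$. Then $k\ge208^2N\Delta_k$, so $k$ is at most half of the right side of \eqref{eq:T} with $n=k$. Consequently
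\begin{equation}\label{eq:Tk}
T_{k,k}\ge\frac{k^{3/2}}{208\sqrt{N\Delta_k}}=\frac{k^3}{208N\xi_k}.
\end{equation}
It follows that
\[
4T_{k,k}\Delta_{2k}\ge\frac{\xi_{2k}^2}{416\,\xi_k}\ge\frac{2\xi_{2k}-\xi_k}{416}.
\]
On the other hand, $9\sqrt{k\Delta_k}=9\sqrt N\,\xi_k/k\le\xi_k/416$. Inserting both bounds in \eqref{eq:W}, we obtain
\[
\mathcal H_{2k}+\frac{\xi_{2k}}{208}\le\mathcal H_k+\frac{\xi_k}{208}.
\]
Hence $\xi_k\le\xi_{k_0}+208\,\mathcal H_{k_0}\le CR$ for all $k=2^jk_0$. The monotonicity of $\Delta_k$ covers the remaining $k$.

iii) Apply \eqref{eq:dec} to the index ranges $[0,k_0)$ and $[2^jk_0,2^{j+1}k_0)$, and use ii). This gives
\begin{equation}\label{eq:sum}
\sum_{j\ge0}\lambda_j\le\sqrt{3k_0\Delta_0}+\sum_{j\ge0}\frac{C\sqrt N\,R}{2^jk_0}\le CR .
\end{equation}
By \eqref{eq:grad}, $\langle\nabla E(v),v-e_i\rangle=\|v\|_1+B_i(v)/N-2$. Summing \eqref{eq:B} with $u=e_i$, we therefore get
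\[
\sum_{j<k}\tau_j\big(\|v^j\|_1+B_i(v^j)/N-2\big)\le CR .
\]
If $k\ge2k_0$, then \eqref{eq:Tk} at the index $\lfloor k/2\rfloor$ gives $T_{0,k}\ge k^3/(CNR)$. Let $\bar v:=T_{0,k}^{-1}\sum_{j<k}\tau_jv^j$. The function $B_i$ is convex, so
\[
\|\bar v\|_1+B_i(\bar v)/N\le2+\varepsilon,\qquad \varepsilon:=CNR^2/k^3 .
\]
Finally $B_i(\bar w^k)/N=\|\bar v\|_1\cdot B_i(\bar v)/N\le(1+\varepsilon/2)^2\le e^\varepsilon$.
\end{proof}

On any fixed problem the convergence is eventually much faster.

\begin{theorem}[Linear and quadratic convergence]\label{thm:rate}
In both versions, for every design problem and every input $\hat w>0$, the iterates $z^k$ converge to a point $z^*$, and $(z^*)^2$ is a D-optimal design with the largest possible support $J$. There are $K>0$ and $q\in(0,1)$, depending on the problem and on $\hat w$, such that for all $k$:
\begin{enumerate}[i)]
\item $\Delta_k\le Kq^k$ and $\|z^k-z^*\|^4\le K\Delta_k$;
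\item if \eqref{eq:SC} holds, then $\Delta_{k+1}\le K\Delta_k^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In this proof $K$ may change from line to line, but it never depends on $k$ or $n$.

\emph{Step 1: the weights on $J$ are bounded below.} Take $u\in S$ with support $J$. The sequence $\mathcal H_k(u)$ is bounded by \eqref{eq:B}, together with \eqref{eq:sum} in the swept version. So $H(u,w^k)$ is bounded, and by \eqref{eq:A} so is $H(u,v^k)$. Every term in the sum defining $H$ is nonnegative, and for $i\in J$ the $i$-th term tends to infinity as $w_i\to0$. Hence there is $\mu>0$ with $w_i^k,v_i^k\ge\mu$ for all $i\in J$ and all $k$.

Let $u^k$ be the point of $S$ nearest to $w^k$. Proposition \ref{prop:eb} ii) and \eqref{eq:div} give
\begin{equation}\label{eq:Hk}
\mathcal H_k(u^k)\le K\sqrt{\Delta_k},\qquad\text{and under \eqref{eq:SC}}\qquad \mathcal H_k(u^k)\le K\Delta_k .
\end{equation}

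\emph{Step 2: linear convergence.} Use \eqref{eq:W} with $u=u^k$, and the bound $T_{k,n}\ge c_0n/\sqrt{\Delta_k}$. We get $4c_0n\Delta_{k+n}/\sqrt{\Delta_k}\le K\sqrt{n\Delta_k}$, that is,
\[
\Delta_{k+n}\le K\Delta_k/\sqrt n .
\]
So there is a fixed $n$ with $\Delta_{k+n}\le\Delta_k/2$ for all $k$. This proves $\Delta_k\le Kq^k$. With \eqref{eq:dec}, it also gives $\sum_{j\ge k}\lambda_j\le K\sqrt{\Delta_k}$. By \eqref{eq:div}, \eqref{eq:B} and \eqref{eq:Hk},
\[
\|z^l-\sqrt{u^k}\|^2\le\mathcal H_l(u^k)\le K\sqrt{\Delta_k}\qquad\text{for all }l\ge k .
\]
Thus $(z^k)$ is a Cauchy sequence, and its limit satisfies $\|z^k-z^*\|^4\le K\Delta_k$. Moreover $(z^*)^2=\lim_ku^k\in S$, and its support is $J$ by Step 1.

\emph{Step 3: quadratic convergence.} Assume \eqref{eq:SC}. Put $y:=\sqrt{v^k}$, and let $u'$ be the point of $S$ nearest to $v^k$. Convexity, the Cauchy--Schwarz inequality and Proposition \ref{prop:eb} ii) give
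\[
\Delta(v^k)\le\langle\nabla E(v^k),v^k-u'\rangle\le\tfrac12\|\nabla F(y)\|\,\chi(u',v^k)\le K\|\nabla F(y)\|\sqrt{\Delta(v^k)} .
\]
Now use \eqref{eq:A} with $u=u^k$, then \eqref{eq:Hk} and Proposition \ref{prop:steps}:
\[
\Delta_{k+1}\le\Delta(v^k)\le K\|\nabla F(y)\|^2\le K\,\frac{\mathcal H_k(u^k)}{\tau_k^2}\le K\Delta_k^2 .\qedhere
\]
\end{proof}

\subsection{A warm start and the cost of the algorithm}
To make $R$ small we use the multiplicative algorithm $w_i\leftarrow w_iB_i(w)/N$, started at the uniform design. Cohen, Cousins, Lee and Yang \cite{CCLY} prove that the average $\tilde w^n$ of its first $n$ iterates satisfies
\begin{equation}\label{eq:ccly}
\max_i\,\log\big(B_i(\tilde w^n)/N\big)\le\frac{\log(M/N)}n .
\end{equation}

\begin{theorem}[Complexity]\label{thm:cost}
Let $L:=1+\log M$ and $0<\varepsilon\le1$. The multiplicative algorithm, followed if necessary by the swept version of Algorithm \ref{alg}, finds an $\varepsilon$-optimal design in at most $C(NL^2/\varepsilon)^{1/3}$ steps in total. Each step of Algorithm \ref{alg}, including the choice of $\tau_k$, needs one sweep and at most $C\log\log(16M/\varepsilon)$ linear systems with a matrix of the form $\Hess g$.
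\end{theorem}

\begin{proof}
If $\varepsilon\ge\sqrt{L/N}$, then $L/\varepsilon\le(NL^2/\varepsilon)^{1/3}$, and \eqref{eq:ccly} with $n=\lceil L/\varepsilon\rceil$ suffices.

Otherwise $\sqrt{NL}\le(NL^2/\varepsilon)^{1/3}$. Take $n=\lceil\sqrt{NL}\rceil$ and use the input $\hat w_i:=\tilde w_i^n+1/(MN)$. By \eqref{eq:eff} and \eqref{eq:ccly}, $\Delta(\tilde w^n)\le\sqrt{L/N}$. The added mass raises $E$ by at most $1/N$. Hence $N\Delta_0^2\le4L$ and $R\le7L$. The number of steps now follows from Theorem \ref{thm:main} iii).

It remains to bound the cost of one step. Write $z:=z^k$ and $m:=\|w^k\|_1-1$. Since $\gamma(w^k)=0$, the probability vector $w^k/\|w^k\|_1$ is $m$-optimal. We may therefore stop if $m\le\varepsilon$, and we assume $m>\varepsilon$. For $\tau\ge1$, \eqref{eq:grad} and \eqref{eq:g2} give
\[
\lambda(z,\tau)\ge\frac{\langle\nabla F(z),z\rangle}{\|z\|_z}=\frac{2m}{\sqrt{4+2m+(1+m)/\tau}}\ge\frac{2m}{\sqrt{5+3m}}\ge\frac\varepsilon2 .
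\]
Hence $\Theta(z,1/\varepsilon)>1$. By \eqref{eq:small} and \eqref{eq:mass}, $\Theta(z,\tau)<1/2$ at $\tau=1/(CNL)$ for a suitable $C$.

Since $\nabla E(w^k)\ge0$, we have $\Hess F(z)\succeq0$. For $t\ge1$ this gives $\lambda(z,t\tau)\le\sqrt t\,\lambda(z,\tau)$, and so $\Theta(z,t\tau)\le t^{3/2}\Theta(z,\tau)$. The admissible values of $\log\tau$ thus form an interval of length at least $\frac23\log2$, inside a known interval of length $\log(CNL/\varepsilon)$. Bisection finds one of them in at most $C\log\log(16M/\varepsilon)$ trials, each of which is one linear system.

Finally, $\tau_k\le1/\varepsilon$ and \eqref{eq:large} give $\lambda_k\ge\varepsilon/(120\sqrt N)$. Theorem \ref{thm:newton} then gives the required bound on the number of Newton iterations.
\end{proof}

\begin{remark}
By \eqref{eq:g2}, $\Hess g$ is a positive diagonal matrix plus a positive semidefinite matrix of rank at most $N(N+1)/2$. For a fixed model, the cost of each linear system is therefore linear in $M$.
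\end{remark}

\section{Examples}\label{sec:ex}
The first example shows that the linear rate in Theorem \ref{thm:rate} cannot be obtained with a fixed time step.

\begin{example}[A unique but degenerate design]\label{ex:deg}
Let $N=2$, $a_1=e_1$, $a_2=e_2$ and $a_3=(e_1+e_2)/\sqrt2$. At $u^*=(\frac12,\frac12,0)$ all the $B_i$ equal $2$. So $u^*$ is optimal and $p^*=0$. It is the only optimal design, since the matrices $a_ia_i^t$ are linearly independent. Thus \eqref{eq:SC} fails.

Consider a positive sequence $z^k\to\sqrt{u^*}$ produced by \cite[Algorithm 1]{Pi}, with a fixed step $\tau$ and a Newton tolerance $\eta<1/\tau$. The stopping test of that algorithm is $|\partial_ig(z^{k+1})|\le\eta|z_i^{k+1}-z_i^k|$, which gives
\[
(1-\tau\eta)\,|z_3^{k+1}-z_3^k|\le2\tau\,z_3^{k+1}\,\big|\partial_3E\big((z^{k+1})^2\big)\big| .
\]
The last factor tends to $p_3^*=0$. Hence $z_3^k/z_3^{k+1}\to1$, and $z_3^k$ tends to $0$ more slowly than any geometric sequence.
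\end{example}

The second example shows that neither the power of $k$ nor the power of $N$ in Theorem \ref{thm:main} ii) can be improved.

\begin{example}[Sharpness of the factor $N/k^3$]
Fix $N\ge1$ and $k\ge\sqrt N$, and put $\delta:=N/(81k^3)$. Let $M=2N$, with $a_i=e_i$ and $a_{N+i}=\sqrt{1-\delta}\,e_i$ for $1\le i\le N$. Run either version of Algorithm \ref{alg} from the uniform design, with any admissible time steps. We claim that
\[
R\le2+\log M\qquad\text{and}\qquad\Delta_k\ge\frac N{324\,k^3}.
\]

The uniform design on the first $N$ points is optimal, with $G_*=\mathbb I/N$ and $p^*_{N+i}=\delta$. Hence $\Delta_0\le-\log(1-\delta/2)\le\delta\le N^{-1/2}$, which gives the bound on $R$.

Let $b_j:=(\sum_{i>N}w_i^j)^{1/2}$, so that $b_0\ge1/\sqrt2$. A sweep lowers no weight, so Theorem \ref{thm:newton} gives $b_{j+1}\ge b_j-2\sqrt{\tau_j}\lambda_j$. We use $\tau_j\lambda_j\le1/(30\sqrt N)$, H\"older's inequality, and $\sum_j\lambda_j^2\le3\delta$ to obtain
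\[
b_0-b_k\le\frac{2}{\sqrt{30}\,N^{1/4}}\sum_{j<k}\sqrt{\lambda_j}\le\frac2{\sqrt{30}}\Big(\frac{3k^3\delta}N\Big)^{1/4}<\frac16 .
\]
Thus $b_k>1/2$, and \eqref{eq:gap} gives $\Delta_k\ge\delta b_k^2\ge\delta/4$.
\end{example}

\end{document}
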